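\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Worst-Case Limits of Nearest Neighbour Filtering\\ for Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Subspace Clustering (SSC) can be accelerated by representing each point using only its $k$ nearest neighbours. The guarantees given for this filter assume uniform sampling and small affinity between subspaces. We study it on arbitrary data. Consider noise free points in general position, divided equally among $p$ independent subspaces of dimension $d\ge2$, with neighbours ranked by absolute inner product. We prove that the filtered, equality constrained program is guaranteed to recover every subspace if and only if $k\ge d+(p-1)d\,\tau_{d-1}$, where $\tau_{d-1}$ is the strict kissing number of $\R^{d-1}$. This follows from an exact bound on the number of points with too few neighbours from their own subspace. The same bound holds in expectation, up to a factor $O(d)$, under isotropic Gaussian noise of any variance in any ambient dimension. For dependent subspaces the situation is different. No filter that sees only the order of the pairwise distances between $N$ points can inherit the accuracy of equality constrained SSC with $o(N^2)$ candidates, even for a fixed number of three dimensional subspaces of $\R^5$.
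\end{abstract}

\section{Introduction}

Many high dimensional datasets lie close to a union of low dimensional subspaces, and subspace clustering is the task of sorting their points by subspace. When the dataset is large it is natural to discard most pairs of points before doing any expensive computation. This paper asks how many pairs can safely be discarded.

Formally, a \emph{dataset} consists of unit vectors $x_1,\dots,x_N\in\R^D$, no two of them parallel, with labels $\ell(i)\in\{1,\dots,p\}$. Class $\ell$ has $N_\ell$ points and lies in a subspace $S_\ell$ of dimension $d\ge2$. The noise free form of SSC \cite{ev} solves, for each $i$,
\begin{equation}\label{bp}
\min_z\|z\|_1\quad\text{s.t.}\quad x_i=\sum_{j\in\Omega_i}z_jx_j ,
\end{equation}
where the list $\Omega_i$ contains every index other than $i$. The program is \emph{subspace preserving} at $i$ if it is feasible and every minimiser is supported on class $\ell(i)$.

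Tierney, Guo and Gao \cite{tgg} proposed kSSC, in which $\Omega_i$ contains only the $k$ nearest neighbours of $x_i$. They use a penalised fit, of which \eqref{bp} is the noise free form. The number of unknowns falls from about $N^2$ to $kN$. They argue that $k\ge d$ nearest neighbours retain the subspace identification guarantee of SSC, and support this with theorems on uniformly sampled subspaces of small affinity. They also measure, on face and motion data, the value of $k$ at which a list has collected $d$ points of the correct class. It exceeds $d$ but is far below $N$. Since SSC succeeds on independent subspaces without any randomness, three questions arise:
\begin{itemize}
\item How large must $k$ be when the points are arbitrary?
\item How much can noise increase this number?
\item Does some small list suffice whenever SSC itself succeeds?
\end{itemize}

\textbf{Our Contributions:} We give the exact worst-case number of points in a class whose list contains too few members of that class. For equal classes in general position on independent subspaces, it yields the exact $k$ at which \eqref{bp} recovers every subspace. This value is independent of $N$, $D$ and the angles between the subspaces, but it is exponential in $d$. We then prove that isotropic Gaussian noise raises the worst-case count, in expectation, by a factor of at most $O(d)$. Finally we construct dependent subspaces on which the unfiltered program \eqref{bp} errs at $O(1)$ points, while any filter based on the order of distances errs at nearly all points unless it keeps $\Omega(N^2)$ candidates.

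Section \ref{s:back} discusses earlier work. Section \ref{s:main} states the main theorems and their consequences, Section \ref{s:samp} compares two sampling models with the worst case, and Section \ref{s:conc} concludes. The proofs are in Appendices \ref{a:clean} to \ref{a:samp}.

\section{Background and Related Work}\label{s:back}

Subspaces are \emph{independent} if their sum is direct. Elhamifar and Vidal \cite{ev} showed that on independent subspaces every minimiser of \eqref{bp} uses only the correct class. Soltanolkotabi and Cand\`es \cite{sc} gave guarantees that allow intersections. Their conditions for random data involve the \emph{affinity} $\|U_1^\top U_2\|_F/\sqrt d$, where $U_1,U_2$ are orthonormal bases of two subspaces. Li, You and Vidal \cite{lyv} analysed affine SSC through faces of the convex hull of the data, and we use that mechanism in Appendix \ref{a:dep}.

The closest analyses of nearest neighbour selection assume uniform sampling. Besides \cite{tgg}, Heckel and B\"olcskei \cite{hb} prove correctness of neighbour graphs under affinity conditions. Heckel, Agustsson and B\"olcskei \cite{hab} choose for each point the smallest $k$ that makes \eqref{bp} feasible. For sufficiently many uniform samples and affinity at most $1/(15\log N)$, they show that it equals $d$ with high probability. Theorem \ref{t:clean} bounds the tail of this same quantity for arbitrary data in general position. Dyer, Sankaranarayanan and Baraniuk \cite{dsb} observed a gap between sparse recovery and nearest neighbours in experiments, and proposed its analysis as a future direction.

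Our noise free upper bound adapts a classical idea. Stone's lemma \cite{stone} bounds the number of points that can have a given point among their $m$ nearest neighbours. Miller, Teng, Thurston and Vavasis \cite{mttv} give the version with the kissing number, and \cite{ckp} treats more general metric spaces. What is new in the noise free case is the exact attainment on independent subspaces and the resulting threshold.

These lemmas do not settle the noisy case, because noisy points fill $\R^D$ and the constant becomes exponential in $D$. High dimensional data do contain hubs that appear in very many lists \cite{rni}, and noise can scramble neighbour relations \cite{vkds}. We prove a version of Stone's lemma in expectation whose constant depends only on the dimension of the clean data. Its main step is a kernel inequality in the spirit of the covering lemma of Devroye and Wagner \cite{dw}. Here each point has its own threshold, and the constant is uniform over all log-concave profiles. We are not aware of an earlier form of this result or of Theorem \ref{t:dep}.

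\section{Limits of Nearest Neighbour Filtering}\label{s:main}

Since a point and its negative lie in the same subspace, we measure distance by
\[
\operatorname{dist}(x,y)=\min\{\|x-y\|,\|x+y\|\}.
\]
For unit vectors this ranks by absolute inner product, as in \cite{hb}. Ties may be broken arbitrarily. Let $1\le m\le k<N$. A point is \emph{$m$-deficient} if fewer than $m$ of its $k$ nearest neighbours belong to its class. We write $b_\ell(m,k)$ for the number of $m$-deficient points of class $\ell$. A dataset is in \emph{general position} if any $d$ or fewer points of one class are linearly independent.

The \emph{strict kissing number} $\tau_r$ is the largest number of unit vectors in $\R^r$ with pairwise inner products strictly below $1/2$. One has $\tau_1=2$, $\tau_2=5$ and $\tau_3=12$, and $2^{0.207r}\le\tau_r\le2^{0.402r}$ for large $r$ \cite{cs,kl}. Throughout we abbreviate $\tau=\tau_{d-1}$.

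We begin with noise free data.

\begin{thm}[Proved in Appendix \ref{a:clean}]\label{t:clean}
Every dataset satisfies, for every class $\ell$,
\begin{equation}\label{main}
b_\ell(m,k)\le\frac{m\tau\,(N-N_\ell)}{k-m+1}.
\end{equation}
Conversely, let $p\ge2$, $D\ge pd$, $m\le k$ and $\epsilon>0$. Each of the following holds for arbitrarily large datasets in general position on independent subspaces with affinities at most $\sqrt{2/d}+\epsilon$, however ties are broken.
\begin{enumerate}
\item[(a)] Every point of class $1$ is $m$-deficient, the other classes have equal sizes, and \eqref{main} is an equality for $\ell=1$.
\item[(b)] All classes have equal sizes, and the fraction of $m$-deficient points is at least $M/(M+k-m+1)$, where $M=(p-1)m\tau$.
\end{enumerate}
\end{thm}

Next we take the noise model of \cite{tgg}, with no restriction on the variance.

\begin{thm}[Proved in Appendix \ref{a:noise}]\label{t:noise}
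There is an absolute constant $C$ with the following property. Take any dataset in any ambient dimension $D$ and any $\sigma>0$. Compute the neighbours from $y_i=x_i+e_i$, where the $e_i$ are independent $\mathcal N(0,\sigma^2I_D)$ vectors. Then for every class $\ell$,
\[
\E\,b_\ell(m,k)\le Cd\cdot\frac{m\tau\,(N-N_\ell)}{k-m+1}.
\]
\end{thm}

The examples in Theorem \ref{t:clean} are stable under small perturbations. Letting $\sigma\to0$ therefore shows that Theorem \ref{t:noise} is optimal up to the factor $Cd$. The theorem concerns the contents of the lists, and does not assert that clustering is possible at every noise level.

If the ordinary distance $\|x-y\|$ is used, as in \cite{tgg}, then the examples and Theorem \ref{t:noise} are unchanged, and \eqref{main} holds with $\tau+2d$ in place of $\tau$. The two distances agree when all inner products are nonnegative.

\subsection{Segmentation}

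Consider data in general position on independent subspaces. Program \eqref{bp} is then feasible exactly at the points that are not $d$-deficient. At such a point it is subspace preserving, and the support of each minimiser spans the correct subspace (Lemma \ref{l:feas}). We say that the filtered program \emph{recovers} $S_\ell$ if it is feasible at some point of class $\ell$. When all subspaces are recovered, testing membership in these spans gives every label. This final step replaces spectral clustering and is similar to the merging step of \cite{wws}.

\begin{cor}\label{c:thr}
Let $p\ge2$ and $D\ge pd$. The filtered program \eqref{bp} recovers all subspaces, for every dataset of $N>k$ points in general position on independent subspaces with classes of equal size, if and only if
\[
k\ \ge\ k^*:=d+(p-1)\,d\,\tau_{d-1}.
\]
\end{cor}

Unfiltered SSC is subspace preserving at every point of the examples that fail below $k^*$. For rigid motions, where $d=4$, the threshold is $52$ for two objects and $100$ for three.

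The exponential growth is not caused by the equality constraint. Take $m=1$ and $k=(p-1)\tau$ in Theorem \ref{t:clean}(a). The classes then have equal sizes, and no point of class $1$ has any member of its class in its list. Every coefficient matrix supported on the lists has a zero diagonal block for that class, whatever objective or penalty produced it.

\subsection{Complexity Analysis}

Summing \eqref{main} over the classes bounds the fraction of $m$-deficient points by $M/(k-m+1)$. Together with Theorem \ref{t:clean}(b), this shows that for $D\ge pd$ the least $k$ that keeps the fraction at most $\delta$ on all datasets satisfies
\[
(1-\delta)\frac{(p-1)m\tau}{\delta}\ \le\ k-m+1\ \le\ \Big\lceil\frac{(p-1)m\tau}{\delta}\Big\rceil .
\]
Take $m=d$ and fix $p$, $d$ and $\delta$. On independent subspaces in general position, $O(N)$ unknowns then make \eqref{bp} subspace preserving at all but $\delta N$ points. In this sense the linear size claimed in \cite{tgg} needs no sampling or affinity assumption.

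The factor $\tau$ is a cost of using proximity. Suppose that $k+1$ divides $N$, split the data arbitrarily into blocks of size $k+1$, and let each point list the rest of its block. A block contains at most $pm$ points with fewer than $m$ members of their class in their list, so their fraction is at most $pm/(k+1)$. By this worst-case measure, arbitrary blocks are exponentially better than nearest neighbours.

\subsection{Dependent Subspaces}

On dependent subspaces a list may contain $d$ correct points and still lead to a wrong representation. One might hope to repair this with a better filter. We call a filter \emph{ordinal} if it chooses the lists, possibly at random, knowing only the order of the $\binom N2$ pairwise distances. Nearest, mutual, reverse and shared neighbours are ordinal. So are neighbours of neighbours, farthest point landmarks, random lists and all combinations of these.

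\begin{thm}[Proved in Appendix \ref{a:dep}]\label{t:dep}
For every $\epsilon\in(0,1)$ there are an integer $p$ and a constant $c>0$ such that the following holds for all large $N$. For every ordinal filter with $\sum_i|\Omega_i|\le cN^2$ there is a dataset of $N$ points in general position on $p$ three dimensional subspaces of $\R^5$, with at least $N/(2p)$ points in each class, such that:
\begin{enumerate}
\item[(a)] The unfiltered program \eqref{bp} is subspace preserving at all but at most $3p$ points.
\item[(b)] At $(1-\epsilon)N$ points or more, either the filtered program \eqref{bp} is infeasible or every minimiser puts at most a fraction $\epsilon$ of its $\ell_1$ norm on the correct class. For a random filter this count is an expectation.
\end{enumerate}
\end{thm}

The subspaces in this example share a plane, depend on $N$ and are nearly coincident. The theorem does not cover methods that search using a residual, such as matching pursuit \cite{dsb} and the active set method of \cite{ylrv}. Repeated searches of that kind are the expense that kSSC was designed to avoid. The theorem shows that, in the worst case, distance rankings alone cannot supply short lists that preserve the accuracy of SSC.

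\section{Effect of the Sampling Distribution}\label{s:samp}

The synthetic experiments of \cite{tgg} include Gaussian points with nonzero mean, which the authors consider more realistic than uniform ones. This change of model can matter a great deal. Uniform sampling removes the factor $\tau$ for every arrangement of subspaces. Gaussian classes with nearly equal means and unequal variances can require exponentially many neighbours.

\begin{prop}[Proved in Appendix \ref{a:samp}]\label{p:samp}\leavevmode
\begin{enumerate}
\item[(a)] Suppose the points of class $\ell$ are independent, uniform on the unit sphere of $S_\ell$, and independent of the other classes. Then $\E\,b_\ell(m,k)\le m(N-N_\ell)/(k-m+1)$.
\item[(b)] Let $v_1\in S_1$ and $v_2\in S_2$ be unit vectors with $\|v_1-v_2\|\le\rho^2$. Form two classes of $n$ points by normalising $v_1+\rho g_i$ and $v_2+\rho^2g_i'$, where $g_i$ and $g_i'$ are independent standard Gaussian vectors in $S_1$ and $S_2$. Then for every $k\le n$,
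\[
\liminf_{\rho\to0}\ \E\,b_1(1,k)/n\ \ge\ 1-n\,(4/5)^{(d-1)/2}.
\]
\end{enumerate}
\end{prop}

Part (b) is an instance of the unequal variance effect described by Hall, Marron and Neeman \cite{hmn}. We include it to show that the mechanism behind Theorem \ref{t:clean} also occurs in random data.

\section{Conclusion}\label{s:conc}

For arbitrary noise free data, the number of neighbours needed to collect enough points of the correct class is governed by the kissing number. On equal classes in general position on independent subspaces this gives an exact recovery threshold. Isotropic Gaussian noise changes the worst-case expected count by a factor of at most $O(d)$, and we do not know whether that factor can be removed. On dependent subspaces, an ordinal filter must keep a constant fraction of all pairs to retain the worst-case accuracy of equality constrained SSC.

\appendix

\section{Analysis of Noise Free Data}\label{a:clean}

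We first bound the number of deficient points of one class that can list the same outside point.

\begin{lem}\label{l:stone}
Let $B$ be a finite set of unit vectors in a $d$-dimensional subspace $S$, and let $y$ be a further unit vector, with no two of these vectors parallel. Suppose that for each $x\in B$, fewer than $m$ other points $x'\in B$ satisfy $|\ip{x}{x'}|>|\ip xy|$. Then $|B|\le m\tau$.
\end{lem}

\begin{proof}
Write the projection of $y$ onto $S$ as $av$, where $v\in S$ is a unit vector and $0\le a\le1$. Change signs so that $h(x):=\ip xv\ge0$ on $B$. Then $|\ip xy|=ah(x)$.

Join $x$ and $x'$ if $|\ip x{x'}|>a\min\{h(x),h(x')\}$. In order of decreasing $h$, each point is joined to fewer than $m$ earlier points. Greedy colouring therefore splits $B$ into $m$ sets without edges. It suffices to show that each such set $I$ has at most $\tau$ points.

Suppose $v\in I$. Then $a<1$, because $v$ is not parallel to $y$. Every other $x\in I$ has $h(x)\le ah(x)$, so $h(x)=0$. Thus $I$ is orthonormal and $|I|\le d$. A regular simplex in $\R^{d-1}$ shows that $d\le\tau$.

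Otherwise write each $x\in I$ as $hv+\sqrt{1-h^2}\,u$, with $0\le h<1$ and $u$ a unit vector in $S\cap v^\perp$. For two points with $h\le h'$ we have $\ip x{x'}\le h$, and so
\[
\ip u{u'}\le\frac{h(1-h')}{\sqrt{(1-h^2)(1-h'^2)}}
=\frac h{\sqrt{1-h^2}}\sqrt{\frac{1-h'}{1+h'}}
\le\frac h{1+h}<\frac12 .
\]
Since $S\cap v^\perp$ has dimension $d-1$, we get $|I|\le\tau$.
\end{proof}

For the ordinary distance, remove the absolute values and do not change signs. The same proof handles the points with $h>0$. A point with $h\le0$ has $\ip xy\le0$, so it has positive inner product with fewer than $m$ others. These points split into $m$ sets with pairwise nonpositive inner products, each of size at most $2d$. Hence $|B|\le m(\tau+2d)$.

\begin{proof}[Proof of Theorem \ref{t:clean}]
Count the pairs $(i,j)$ in which $i$ is an $m$-deficient point of class $\ell$ and $j\in\Omega_i$ belongs to another class. Each $i$ occurs in at least $k-m+1$ pairs. If $j\in\Omega_i$, then every other point strictly closer to $x_i$ than $x_j$ is also in $\Omega_i$. Lemma \ref{l:stone} with $y=x_j$ therefore shows that each $j$ occurs in at most $m\tau$ pairs. This proves \eqref{main}.

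For the examples we start with a degenerate configuration. Let $S_\ell^0=P\oplus Q_\ell$, where $P$ is a plane, $\dim Q_\ell=d-2$, and $P,Q_1,\dots,Q_p$ are mutually orthogonal. All affinities equal $\sqrt{2/d}$. Choose $g$ pairwise nonparallel unit vectors in $P$ and call them hubs. Give each hub $v$ a label, and place $k-m+1$ points with that label at $v$.

For a label $\ell$ different from that of $v$, we may \emph{surround $v$ by class $\ell$} as follows. Take unit vectors $u_1,\dots,u_\tau$ in $S_\ell^0\cap v^\perp$ with pairwise inner products at most $\kappa<1/2$. Place $m$ points of class $\ell$ at each of the positions
\[
v\cos\alpha+u_j\sin\alpha,\qquad j=1,\dots,\tau .
\]
We call these points satellites.

Let $\alpha>0$ be small and let $x$ be a satellite of $v$. Its inner product with $v$ is $\cos\alpha$. Its inner product with any other position of the same class around $v$ is positive and at most
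\[
\cos^2\alpha+\kappa\sin^2\alpha<\cos\alpha ,
\]
since $\kappa<\cos\alpha/(1+\cos\alpha)$ for small $\alpha$. Its absolute inner product with any point at or around another hub stays bounded away from $1$ as $\alpha\to0$. Thus the $m-1$ other copies of $x$ and the $k-m+1$ points at $v$ are all strictly closer to $x$ than every remaining point of its class. These are $k$ points, so $x$ is $m$-deficient.

This conclusion rests on finitely many strict inequalities, so it survives small perturbations. Since $D\ge pd$, we can perturb bases of the $S_\ell^0$ so that their union is linearly independent. We then perturb the coordinates of the points in these bases into general position, and normalise. The affinities change by less than $\epsilon$ if the perturbation is small.

For (a), take $g$ divisible by $p-1$, distribute the labels $2,\dots,p$ equally among the hubs, and surround every hub by class $1$. Then $b_1(m,k)=N_1=gm\tau$ and $N-N_1=g(k-m+1)$, which gives equality in \eqref{main}.

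For (b), take $g$ divisible by $p$, distribute all labels equally among the hubs, and surround each hub by all $p-1$ other classes. Each hub then has $M$ satellites and $k-m+1$ central points.
\end{proof}

The link with the optimisation problem is the following standard observation, essentially from \cite{ev}.

\begin{lem}\label{l:feas}
For data in general position on independent subspaces, \eqref{bp} is feasible if and only if $\Omega_i$ contains at least $d$ points of class $\ell(i)$. In that case every minimiser is supported on this class, and its support spans $S_{\ell(i)}$.
\end{lem}

\begin{proof}
Any $d$ points of the class span $S_{\ell(i)}$, which gives feasibility. Conversely, in any representation of $x_i$ the terms from other classes sum to zero by independence. They can be deleted, so a minimiser has none. By general position at least $d$ nonzero terms remain.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:thr}]
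If $k\ge k^*$ and every class has $n$ points, then \eqref{main} gives
\[
b_\ell(d,k)\le\frac{(p-1)d\tau\,n}{(p-1)d\tau+1}<n .
\]
By Lemma \ref{l:feas} every subspace is recovered.

For the converse, apply Theorem \ref{t:clean}(a) with $m=d$ and $k=k^*-1$. Equality in \eqref{main} reads $N-N_1=(p-1)N_1$, so the classes have equal sizes. Every point of class $1$ is $d$-deficient for this $k$, and hence for every smaller one. Thus $S_1$ is not recovered.
\end{proof}

\section{Analysis of Noisy Data}\label{a:noise}

We need two published results. The first is the theorem of Motzkin and Straus \cite{ms}. In a finite graph with independence number at most $A$, write $i\sim j$ if $i=j$ or if $i$ and $j$ are adjacent. Then for all weights $\pi_i\ge0$, summing over ordered pairs,
\begin{equation}\label{ms}
\sum_{i\sim j}\pi_i\pi_j\ \ge\ \frac1A\Big(\sum_i\pi_i\Big)^2 .
\end{equation}
The second is Pr\'ekopa's theorem that a marginal of a log-concave function is log-concave \cite{prek}. Below, $C_1,C_2,C_3$ are absolute constants.

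We first show that two extra dimensions and a slightly smaller angle change the kissing number by only a constant factor. The proof is a variant of the usual projection argument for spherical codes \cite{kl}.

\begin{lem}\label{l:code}
Let $r\ge3$. A set of unit vectors in $\R^r$ with pairwise inner products below $\frac12(1+1/r)$ has at most $C_1\tau_{r-2}$ elements.
\end{lem}

\begin{proof}
Apply a uniformly random rotation. Keep the vectors whose first two coordinates both lie in $[\sqrt{1/r},\sqrt{3/(2r)})$. Each vector is kept with a probability $q_r$ that is positive for every $r\ge3$. As $r\to\infty$, $q_r$ tends to $P(1\le Z<\sqrt{3/2})^2>0$, where $Z$ is standard normal. Hence $q=\inf_rq_r>0$, and some rotation keeps at least a fraction $q$ of the set.

Delete the first two coordinates of the kept vectors. The resulting vectors in $\R^{r-2}$ have squared norms greater than $1-3/r\ge0$. Their pairwise inner products are less than
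\[
\frac12+\frac1{2r}-\frac2r=\frac12\Big(1-\frac3r\Big).
\]
After normalisation the inner products are below $1/2$, so there are at most $\tau_{r-2}$ such vectors. Take $C_1=1/q$.
\end{proof}

The next lemma is the main step. It says that if each point gives bounded total weight to the data, then the points together give bounded weight to the origin.

\begin{lem}\label{l:kernel}
Let $r\ge3$ and let $F:\R\to[0,1]$ be nondecreasing and log-concave. Suppose that $u_1,\dots,u_n\in\R^r$ and $t_1,\dots,t_n\in\R$ satisfy
\[
\sum_{j=1}^nF\big(t_i-\|u_i-u_j\|^2\big)\le\Lambda\qquad\text{for every }i.
\]
Then
\[
\sum_{i=1}^nF\big(t_i-\|u_i\|^2\big)\le C_2\,r\,\tau_{r-2}\,\Lambda .
\]
\end{lem}

\begin{proof}
Put $\eta=1/r$, $a_i=\|u_i\|^2$, $s_i=t_i-a_i$, $\pi_i=F(s_i)$ and
\[
K_{ij}=F\big(t_i-\|u_i-u_j\|^2\big)=F\big(s_i+2\ip{u_i}{u_j}-a_j\big).
\]
Discard the indices with $\pi_i=0$, which preserves the hypothesis. The function $\phi=\log_2F$ is then finite, concave and nondecreasing on $[\min_is_i,\infty)$. Define $L_i=\phi(s_i+a_i)-\phi(s_i)\ge0$. By concavity,
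\begin{equation}\label{conc}
\phi(s_i+\eta a_i)\ge\phi(s_i)+\eta L_i,\qquad
\phi(s_i+2a_i)\le\phi(s_i)+2L_i .
\end{equation}

For $L\in\{1,2,4,\dots\}$ and each residue $h$ modulo $4L$, consider the group
\[
I=\big\{i:\ L\le L_i+1<2L,\ \ \lfloor\phi(s_i)\rfloor\equiv h\pmod{4L}\big\}.
\]
These groups partition the indices. Fix one, and set $\beta=2^{\eta(L-1)-1}$. Write $u_i=\sqrt{a_i}\,\omega_i$ with $\omega_i$ a unit vector, chosen arbitrarily if $u_i=0$. Let $i\sim j$ mean that $\ip{\omega_i}{\omega_j}\ge(1+\eta)/2$. We claim that for $i,j\in I$ with $i\sim j$,
\begin{equation}\label{dom}
K_{ij}\ge\beta\pi_j\quad\text{or}\quad K_{ji}\ge\beta\pi_i .
\end{equation}

First suppose that $\lfloor\phi(s_i)\rfloor\ne\lfloor\phi(s_j)\rfloor$, say with $\phi(s_i)>\phi(s_j)$. Then $\phi(s_i)-\phi(s_j)>4L-1>2L_j$. By \eqref{conc} and monotonicity, $s_i>s_j+2a_j$. Since $\ip{u_i}{u_j}\ge0$,
\[
K_{ij}\ge F(s_i-a_j)\ge F(s_j+a_j)=2^{L_j}\pi_j\ge\beta\pi_j .
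\]

Second suppose that the two floors are equal, say with $a_j\le a_i$. Then
\[
2\ip{u_i}{u_j}-a_j\ge(1+\eta)\sqrt{a_ia_j}-a_j\ge\eta a_j .
\]
Let $s=\min\{s_i,s_j\}$, so that $\phi(s)>\phi(s_j)-1$. Increments of a concave function do not decrease when moved to the left. With \eqref{conc} this gives
\[
\log_2K_{ij}\ge\phi(s+\eta a_j)\ge\phi(s)+\phi(s_j+\eta a_j)-\phi(s_j)\ge\phi(s_j)-1+\eta L_j .
\]
As $L_j\ge L-1$, the claim follows.

By \eqref{dom}, $\beta\pi_i\pi_j\le\pi_iK_{ij}+\pi_jK_{ji}$ whenever $i\sim j$ in $I$. By Lemma \ref{l:code}, the graph defined by $\sim$ has independence number at most $A=C_1\tau_{r-2}$. Summing over these pairs and using \eqref{ms}, we obtain
\[
\frac\beta A\Big(\sum_{i\in I}\pi_i\Big)^2\le2\Lambda\sum_{i\in I}\pi_i ,
\qquad\text{so}\qquad
\sum_{i\in I}\pi_i\le\frac{2A\Lambda}\beta\le8A\Lambda\,2^{-\eta L}.
\]
There are $4L$ groups for each $L$, and $L2^{-\eta L}\le2\int_{L/2}^L2^{-\eta x}\,dx$. Therefore
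\[
\sum_i\pi_i\le32A\Lambda\sum_{L=1,2,4,\dots}L2^{-\eta L}\le\frac{64A\Lambda}{\eta\ln2},
\]
which is the required bound.
\end{proof}

We can now prove Stone's lemma for noisy data. The noise outside a space of dimension $d+1$ will enter only through the function $F$.

\begin{lem}\label{l:noisy}
Let $x_1,\dots,x_n$ lie in a $d$-dimensional subspace $S\subset\R^D$, and let $x_0\in\R^D$ be arbitrary. For $0\le i\le n$ put $y_i=x_i+e_i$, with independent $e_i\sim\mathcal N(0,\sigma^2I_D)$ and $\sigma>0$. Let $E_i$ be the event that fewer than $m$ indices $j\notin\{0,i\}$ satisfy $\|y_i-y_j\|<\|y_i-y_0\|$. Then
\[
\sum_{i=1}^nP(E_i)\le C_3\,d\,m\,\tau .
\]
\end{lem}

\begin{proof}
Let $V$ be the span of $S$ and $x_0$, viewed as a subspace of $\R^r$ with $r=d+1$. Put $B=C_2r\tau_{r-2}=C_2(d+1)\tau$. Let $u_i$ be the projection of $y_i-y_0$ onto $V$, and let $w_i$ be the projection of $e_i$ onto $V^\perp$. Then $u_0=0$ and
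\[
\|y_i-y_j\|^2=\|u_i-u_j\|^2+\|w_i-w_j\|^2 .
\]
The $w_i$ are independent, identically distributed and independent of all the $u_j$. We condition on the $u_j$ throughout.

Suppose first that $V=\R^D$. Ties have probability zero. Apply Lemma \ref{l:kernel} to the indices for which $E_i$ holds, with $F=1_{[0,\infty)}$, $t_i=\|u_i\|^2$ and $\Lambda=m$. It shows that there are at most $Bm$ such indices.

Now suppose $V\ne\R^D$. Since all $w_i$ have the same law, it suffices to bound $\sum_iP(E_i\mid w_i=w)$ uniformly in $w$. Given $w_i=w$, the variables $\xi_j=\|w-w_j\|^2$ for $j\ne i$ are independent. They have a common continuous distribution function $F$, which does not depend on $i$. The set $\{(z,t):\|w-z\|^2\le t\}$ is convex and the Gaussian density is log-concave. Hence $F$ is log-concave by Pr\'ekopa's theorem. In the rest of the proof, the $i$th term of each sum is conditioned on $w_i=w$.

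Define
\[
G_i(t)=\sum_{j\notin\{0,i\}}F\big(t-\|u_i-u_j\|^2\big),\qquad
\Gamma_i=G_i\big(\|u_i\|^2+\xi_0\big).
\]
Given $\xi_0$, the number $X$ of indices counted in the definition of $E_i$ is a sum of independent indicators with mean $\Gamma_i$. Thus
\begin{equation}\label{chern}
P(E_i\mid\xi_0)\le2^{m-1}\,\E\big[2^{-X}\mid\xi_0\big]\le2^{m-1}e^{-\Gamma_i/2}.
\end{equation}

Fix $\lambda,T>0$ and let $t_i=\max\{t\le T:G_i(t)\le\lambda\}$. This exists because $G_i$ is continuous, nondecreasing and zero for $t\le0$. We have
\[
P\big(\Gamma_i\le\lambda,\ \|u_i\|^2+\xi_0\le T\big)=F\big(t_i-\|u_i\|^2\big).
\]
Lemma \ref{l:kernel} applies with $\Lambda=\lambda+1$, since the diagonal term is at most $1$. Letting $T\to\infty$ gives
\begin{equation}\label{level}
\sum_iP(\Gamma_i\le\lambda)\le B(\lambda+1).
\end{equation}

For each integer $h\ge0$, on the event $2hm\le\Gamma_i<2(h+1)m$ we have $P(E_i\mid\xi_0)\le2^{-h}$. This is trivial for $h=0$ and follows from \eqref{chern} for $h\ge1$. By \eqref{level},
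\[
\sum_iP(E_i\mid w_i=w)\le B\sum_{h\ge0}2^{-h}\big(2(h+1)m+1\big)\le10Bm .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:noise}]
Count the same pairs $(i,j)$ as in the proof of Theorem \ref{t:clean}. There are at least $(k-m+1)\,b_\ell(m,k)$ of them. For such a pair, choose a sign $s$ with $\operatorname{dist}(y_i,y_j)=\|y_i-sy_j\|$. Every other point $y$ of class $\ell$ with $\|y_i-y\|<\|y_i-sy_j\|$ is in the list of $i$, so there are fewer than $m$ of them. Hence the event $E_i$ of Lemma \ref{l:noisy} holds for class $\ell$ with $y_0=sy_j$.

Apply the lemma to each $j$ outside class $\ell$ and each of the two fixed signs. The expected number of pairs is at most $2C_3dm\tau(N-N_\ell)$. For the ordinary distance only $s=1$ is needed.
\end{proof}

\section{Analysis of Ordinal Filters}\label{a:dep}

Each class in the construction has one exceptional point, its anchor, which allows SSC to represent the rest of the class correctly. The order of the distances reveals neither the anchors nor the labels.

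\begin{proof}[Proof of Theorem \ref{t:dep}]
Choose $p=3q$ so large that $(3\ln p+15)/p\le\epsilon/6$. Let $c=\epsilon/(6p)$ and $N\ge6p/\epsilon$.

\emph{Construction.} Fix real numbers $t_1<\dots<t_N$ whose pairwise differences are distinct, and three distinct points $v_1,v_2,v_3$ on the unit circle. A label is a pair $\ell=(g,h)\in\{1,2,3\}\times\{1,\dots,q\}$, and we call $g$ its group. Let $c_\ell^\gamma$ be $v_g$ rotated through the angle $h\gamma$. For small $\gamma>0$ these $p$ points are distinct.

Draw the labels $\ell(i)$ independently and uniformly, and put
\[
a_i^\gamma=\big(1,\ t_i,\ t_i^2,\ c^\gamma_{\ell(i)}\big)\in\R^5 .
\]
In each nonempty class choose one member uniformly as its anchor. Let $f_i=a_i^\gamma$, except that the third coordinate of each anchor is replaced by $-R$. Finally put
\[
x_i=\frac{Tf_i}{\|Tf_i\|},\qquad T=\operatorname{diag}(1,\theta,\theta^2,\theta^2,\theta^2).
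\]
We take $\gamma$ small and $R$ large, and then $\theta$ small. There are finitely many choices of labels, anchors and lists, so one choice of parameters serves for all of them.

The vectors $f_i$ of class $\ell$ lie in the three dimensional subspace $\{(s,t,w,sc_\ell^\gamma):s,t,w\in\R\}$. Any three of them are linearly independent when $R$ is large. Also
\[
\operatorname{dist}(x_i,x_j)=\theta|t_i-t_j|+O(\theta^2).
\]
The order of the distances is therefore the same for every outcome. In particular, the lists are independent of the labels and anchors.

\emph{Reduction to the vectors $f_i$.} Let $n_j=\|Tf_j\|$. The substitution $z_j=z_j'n_j/n_i$ turns \eqref{bp} into
\[
\min\sum_{j\in\Omega_i}\frac{n_j}{n_i}|z_j'|\quad\text{s.t.}\quad f_i=\sum_{j\in\Omega_i}z_j'f_j .
\]
After splitting $z'$ into positive and negative parts, this is a linear program over a polyhedron that does not depend on $\theta$. Its costs are positive, so its optimal set is the convex hull of its optimal vertices. There are finitely many vertices and all costs tend to $1$ as $\theta\to0$. Hence for small $\theta$ every minimiser also minimises $\|z'\|_1$. The substitution preserves supports, and for small $\theta$ it changes fractions of the $\ell_1$ norm by a factor of at most $2$. It therefore suffices to study the unweighted program for the $f_i$, with $\epsilon/2$ as the permitted fraction. Its first coordinate forces $\sum_jz_j'=1$. So $\|z'\|_1\ge1$, with equality exactly for convex combinations.

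\emph{The unfiltered program.} In each class set aside the anchor and the two non-anchors with the smallest and largest $t$. This excludes at most $3p$ points. For any other member $i$, the point $(t_i,t_i^2)$ lies strictly between those two in its first coordinate and strictly below their chord. For large $R$ it thus lies in the triangle that they form with the anchor. So $f_i$ is a convex combination of other members of its class.

Every minimiser is then a convex combination, and satisfies $\sum_jz_j'c^\gamma_{\ell(j)}=c^\gamma_{\ell(i)}$. Since the $c_\ell^\gamma$ are distinct points of a circle, only class $\ell(i)$ can appear. This proves (a).

\emph{The filtered program.} Call $i$ \emph{spared} if some minimiser for its list puts more than a fraction $\epsilon/2$ of its norm on class $\ell(i)$. Fix $i$ and a list $\Omega$ of size $s$. We show that
\begin{equation}\label{spared}
P(i\text{ is spared})\le\frac{p(s+1)}N+\frac{3\ln p+15}p .
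\end{equation}
By symmetry, each index is an anchor with probability at most $p/N$. The first term thus bounds the probability that $\Omega\cup\{i\}$ contains an anchor. Outside that event the program is the one for the vectors $a_j^\gamma$. We analyse the latter without conditioning on the anchors.

If $s\le3\ln p+6$, then $\Omega$ meets class $\ell(i)$ with probability at most $s/p$, and \eqref{spared} follows.

Suppose $s>3\ln p+6$. All three groups occur in $\Omega$, except with probability at most $3(2/3)^s\le3/p$. Condition on the groups of all points, and assume that this happens. The vectors $a_j^0$ are now determined. Some group occurs at least three times, so the span of $\{a_j^0:j\in\Omega\}$ contains the second and third coordinate axes. The three vectors $(1,v_g)$ are linearly independent, so this span is all of $\R^5$.

The program at $\gamma=0$ is therefore feasible. Its value exceeds $1$, because a point of a parabola is not a convex combination of other points of it. Fix a dual optimal vector $\nu$, depending only on the groups. It satisfies
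\[
\ip\nu{a_i^0}>1,\qquad|\ip\nu{a_j^0}|\le1\quad(j\in\Omega).
\]
For $j$ in the group of $i$ we have $\ip\nu{a_j^0}=Q(t_j)$, where $Q$ is a polynomial of degree at most two. This group meets $\Omega$, so $Q$ is not constant. Hence at most four of its members satisfy $|Q(t_j)|=1$. By complementary slackness, every minimiser vanishes on the other members of the group.

The second components of the labels are still independent and uniform. So, except with probability at most $4/q=12/p$, none of these four points has label $\ell(i)$. In that case every minimiser at $\gamma=0$ vanishes on class $\ell(i)$.

The constraint matrix has full row rank at $\gamma=0$. A minimiser at $\gamma=0$ can therefore be made feasible at $\gamma$ by a correction that tends to zero with $\gamma$. It follows that minimisers stay bounded as $\gamma\to0$, and that all their limit points are minimisers at $\gamma=0$. For small $\gamma$, every minimiser thus has weight at most $\epsilon/2$ on class $\ell(i)$, while its norm is at least $1$. This proves \eqref{spared}.

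\emph{Averaging.} By \eqref{spared}, the expected number of spared points is at most
\[
pcN+p+\frac{3\ln p+15}p\,N\le\frac{\epsilon N}2 .
\]
For large $N$, every class has at least $N/(2p)$ points with probability at least $1/2$. Some outcome with this property therefore has at most $\epsilon N$ spared points, on average over the randomness of the filter. This proves (b).
\end{proof}

\section{Analysis of Random Sampling}\label{a:samp}

\begin{proof}[Proof of Proposition \ref{p:samp}]
(a) Condition on the other classes and fix one of their points $y$. Write its projection onto $S_\ell$ as $av$, as in Lemma \ref{l:stone}. Suppose that a point $x_i$ of class $\ell$ is $m$-deficient and lists $y$. Since $|\ip{x_i}y|\le|\ip{x_i}v|$, fewer than $m$ other points $x_j$ of the class satisfy $|\ip{x_i}{x_j}|>|\ip{x_i}v|$.

By rotation invariance, the $N_\ell-1$ variables $|\ip{x_i}{x_j}|$ and the variable $|\ip{x_i}v|$ are independent with a common continuous law. The event therefore has probability at most $m/N_\ell$. Thus $y$ is listed by at most $m$ deficient points of class $\ell$ in expectation. Counting pairs as in Theorem \ref{t:clean} gives the bound.

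(b) Let $\bar g_i$ be the projection of $g_i$ onto $S_1\cap v_1^\perp$, a space of dimension $d-1$. Divide all distances by $\rho$ and let $\rho\to0$. The distance between points $i$ and $j$ of class $1$ tends to $\|\bar g_i-\bar g_j\|$. The distance from point $i$ to each point of class $2$ tends to $\|\bar g_i\|$. Conditioning on $\bar g_j$ and using the Gaussian tail bound,
\[
P\big(\|\bar g_i-\bar g_j\|\le\|\bar g_i\|\big)
=P\big(2\ip{\bar g_i}{\bar g_j}\ge\|\bar g_j\|^2\big)
\le\E\,e^{-\|\bar g_j\|^2/8}=(4/5)^{(d-1)/2}.
\]
If none of these $n-1$ events occurs, then for small $\rho$ the $n$ nearest neighbours of point $i$ are exactly class $2$. A union bound and Fatou's lemma complete the proof.
\end{proof}

\end{document}
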